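# Recoverable eigenvalues of affine dynamical systems under time-varying partial observation of a single trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Tang characterized the eigenvalues of an unknown affine system that can be recovered by observing one trajectory at fixed locations and consecutive times. We allow the observed locations to change arbitrarily with time. First, when no bound on the dimension is assumed, we determine the recoverable eigenvalues and Jordan orders for every linear system and every sampling schedule. Second, we assume that the degree of the annihilating polynomial is known, that its roots are simple, and that the roots and nonzero amplitudes are generic. For every finite or infinite schedule and every pattern of visible modes, we show that the samples leave finitely many possible spectra exactly when a bipartite matching exists. In that case we give a combinatorial necessary and sufficient condition for the recovery of each eigenvalue. Both results extend to the nonzero eigenvalues of affine systems. They concern uniqueness from exact data over $\mathbb C$.

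## 1 Introduction

Diffusion on a graph, a compartment model and a linear circuit all evolve under a single matrix, whose eigenvalues give their decay rates and resonances. Often this matrix is unknown, and the only evidence is a few coordinates of one trajectory. The available coordinates may change from step to step, because sensors move, share a channel or lose readings.

We consider the system
$$x_{t+1}=Ax_t+c,\qquad x_0=b,\tag{1}$$
where $A\in\mathbb C^{d\times d}$ and $b,c\in\mathbb C^d$ are unknown. A *schedule* is a sequence of possibly empty sets $\Omega_t\subset[d]$. The samples are the numbers $x_t(i)$ with $i\in\Omega_t$.

**Problem 1.** Given a schedule, which eigenvalues of $A$ do the samples determine?

Cheng and Tang [5] posed the problem for general schedules and solved it for $\Omega_t\equiv\Omega$. For $c=0$, their main theorem says that the samples determine an annihilating polynomial $q$. An eigenvalue is a root of $q$ exactly when its component of the trajectory is nonzero at some site of $\Omega$. Their reconstruction reads every site at $2\deg q$ consecutive times and solves a Hankel system. Under a general schedule, not even one row of that system need be observed.

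### 1.1 Summary of contributions

We give two characterizations, both valid for arbitrary schedules.

1. **No dimension bound (Theorem 1).** For every $A$ and $b$, the criterion of [5] holds for nonzero eigenvalues once $\Omega$ is replaced by the set of sites that are visited in every residue class of time. We also determine the recoverable Jordan orders, including that of the eigenvalue $0$. A constant schedule gives the main theorem of [5].

2. **Known degree (Theorem 2).** Let $r=\deg q$ be known. Assume that the roots of $q$ are simple and that the roots and nonzero amplitudes are generic. Each site may see any subset of the modes. A site read $n$ times has capacity $\max(n-r,0)$, and finitely many spectra fit the data exactly when the modes can be matched to sites within these capacities. Given such a matching, we determine exactly which eigenvalues are recoverable. This decides, for every schedule, whether $q$ is determined.

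The second result is the main one. It yields the complete list of schedules that determine the spectrum of almost every $d\times d$ system (Corollary 1). Theorem 3 treats $c\ne0$. For known $r$ we do not classify individual eigenvalues when no matching exists. Example 4 shows that this case depends on sporadic zeros of linear recurrences.

### 1.2 Connection with other fields/Related work

**Connection to system identification.** Aldroubi and Krishtal [1] introduced the annihilating polynomial in dynamical sampling. They also showed that about $(|\Omega|+1)d$ samples at consecutive times typically suffice. Oussa [13] determines the Jordan orders visible to a fixed probe, and uses two clocks to recover a continuous-time spectrum. Time-varying locations appear in [11], where random entries of the powers of $A$ are observed. Gong [9] treats several trajectories, each at fixed locations. For a known system, the Skolem–Mahler–Lech theorem is used in [10] to decide observability under data loss. Theorem 1 applies the same tool to an unknown system.

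**Connection to structured signal recovery.** Several special cases of Theorem 2 are known in the language of secant varieties. The case of one site follows from the results of Chiantini and Ciliberto on curves [6]. Uniqueness for consecutive samples, when all sites see all modes, follows from Ciliberto and Russo [7]; see also [2]. Sites that share their sampling times and see all modes correspond to Grassmann secant varieties [3] and to the array model of Wax and Ziskind [15].

We know of no earlier characterization that allows different irregular times at different sites, or an arbitrary visibility pattern. Our proof combines a transcendence degree count, the matching decomposition of Dulmage and Mendelsohn [16], and the irreducibility of Schur polynomials [8, 14].

### 1.3 Notation

Write $\mathbb N_0=\{0,1,\dots\}$ and $[d]=\{1,\dots,d\}$. Put
$$T_i=\{t:i\in\Omega_t\},\qquad \Omega=\bigcup_t\Omega_t.$$
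For $T\subset\mathbb N_0$, let $v_T(z)=(z^t)_{t\in T}$, and let $g(T)$ be the greatest common divisor of the differences of elements of $T$. An *interval* is a set of consecutive integers. A *residue class* is a set $a+m\mathbb Z$ with $m\ge1$.

As in [5], $P(\lambda;A)$ is the spectral projection onto the generalized eigenspace of $\lambda$, and $\mathcal K_\infty(A,b)=\operatorname{span}\{A^tb:t\ge0\}$. Algebraic independence is over $\mathbb Q$ unless stated otherwise.

### 1.4 Preliminaries

Let $c=0$ and $u_i(t)=x_t(i)$. Like every linear recurrence sequence, $u_i$ has a unique expansion
$$u_i(t)=\sum_{\lambda\ne0}p_{i,\lambda}(t)\lambda^t+h_i(t),\tag{2}$$
where the $p_{i,\lambda}$ are polynomials and $h_i$ has finite support. We call the sum the *exponential part*. Here $p_{i,\lambda}(t)\lambda^t=\langle A^tP(\lambda;A)b,e_i\rangle$.

A polynomial $f$ *annihilates* $u$ if $f(\sigma)u=0$, where $(\sigma u)(t)=u(t+1)$. In the minimal annihilator of $u_i$, a number $\lambda\neq0$ has multiplicity $\nu_i(\lambda)=1+\deg p_{i,\lambda}$, and $0$ has multiplicity $1+\max\operatorname{supp}h_i$. The multiplicity is zero when the corresponding term vanishes. The least common multiple of these annihilators over $i\in\Omega$ is the polynomial $q=q^A_{S_\Omega,b}$ of [5]. We write $r=\deg q$.

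Conversely, suppose that sequences $\tilde u_1,\dots,\tilde u_d$ are annihilated by nonconstant monic polynomials $f_1,\dots,f_d$. After reordering coordinates, they are the first $d$ coordinates of a trajectory of the direct sum of the companion matrices of the $f_i$. The minimal polynomial of this *companion realization* is $\operatorname{lcm}(f_1,\dots,f_d)$.

**Definition 1.** A *competitor* is a linear system $(\tilde A,\tilde b)$, of any dimension $\tilde d\ge d$, with the same samples. An eigenvalue of $A$ is *recoverable* if it is an eigenvalue of every competitor.

**Definition 2.** A *candidate* is a monic polynomial $\tilde q$ of degree $r$ such that each $u_i$ agrees on $T_i$ with a sequence annihilated by $\tilde q$. An eigenvalue is *$r$-recoverable* if it is a root of every candidate.

Equivalently, $\lambda$ is $r$-recoverable if it is an eigenvalue of every competitor whose annihilating polynomial on $\Omega$ has degree at most $r$. One direction is companion realization. For the other, raise the degree to $r$ with factors that do not vanish at $\lambda$.

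We use two published results. The first is the Skolem–Mahler–Lech theorem.

**Theorem A** ([12]). *Let $v(t)=\sum_jp_j(t)\mu_j^t$ be a finite sum with complex polynomials $p_j$ and $\mu_j\ne0$. There is $m\ge1$ such that, on each residue class modulo $m$, $v$ either vanishes identically or has finitely many zeros.*

For $T=\{t_1<\dots<t_n\}$ with $n\ge2$ and $g=g(T)$, the bialternant formula gives
$$\det\big(v_T(z_1),\dots,v_T(z_n)\big)=(z_1\cdots z_n)^{t_1}\prod_{j<l}(z_l^g-z_j^g)\;F_T(z_1,\dots,z_n).\tag{3}$$
Here $F_T=s_\alpha(z_1^g,\dots,z_n^g)$, where $s_\alpha$ is the Schur polynomial of the partition with parts $(t_l-t_1)/g-(l-1)$. In particular, $F_T=1$ when $T$ is an arithmetic progression.

**Theorem B** ([8, 14]). *If $T$ is not an arithmetic progression, then $F_T$ is irreducible in $\mathbb C[z_1,\dots,z_n]$.*

## 2 Main Results

### 2.1 Discrete-time affine dynamical systems

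#### 2.1.1 Case $c=0$

Define
$$\Omega^*=\{i:\ T_i\text{ meets every residue class}\}.$$
Let $T_i^\circ$ be the set of $t\in T_i$ such that every residue class containing $t$ contains infinitely many elements of $T_i$.

**Theorem 1.** *Let $A$, $b$ and the schedule be arbitrary. Let $\nu^*(\lambda)$ be the least multiplicity of $\lambda$ in the minimal polynomial of a competitor. With the convention $\max\emptyset=0$,*
$$\nu^*(\lambda)=\max_{i\in\Omega^*}\nu_i(\lambda)\quad(\lambda\ne0),\qquad \nu^*(0)=\max\{t+1:\ i\in\Omega,\ t\in T_i^\circ,\ h_i(t)\ne0\}.$$
*In particular, for an eigenvalue $\lambda\ne0$ the following statements are equivalent:*

1. *$\lambda$ is **not** recoverable.*
2. *$P^*(\lambda;A)e_i\perp\mathcal K_\infty(A,b)$ for all $i\in\Omega^*$.*

*Proof.* We first prove the lower bounds. Let $\tilde u_i$ be the $i$th coordinate of a competitor, and let $v$ be the exponential part of $u_i-\tilde u_i$. Then $v$ vanishes at all large $t\in T_i$. Take $m$ from Theorem A.

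Suppose $i\in\Omega^*$. Each class modulo $m$ contains arbitrarily many disjoint residue classes, so it contains infinitely many elements of $T_i$. Thus $v=0$. Therefore $(z-\lambda)^{\nu_i(\lambda)}$ divides the minimal annihilator of $\tilde u_i$, and hence the minimal polynomial of $\tilde A$.

Similarly, for any $i$ and $t\in T_i^\circ$ we have $v(t)=0$, so the finitely supported parts of $u_i$ and $\tilde u_i$ agree at $t$. If $h_i(t)\neq0$, then $z^{t+1}$ divides the minimal polynomial of $\tilde A$.

We now attain the bounds. Let $\lambda\ne0$. For $i\in\Omega^*$ put $\tilde u_i=u_i$. For $i\notin\Omega^*$, choose a class $a+m\mathbb Z$ disjoint from $T_i$ and put
$$\tilde u_i(t)=u_i(t)-p_{i,\lambda}(t)\lambda^t\sum_{\zeta^m=1}\zeta^{t-a}.$$
The sum vanishes on $T_i$, and its term $\zeta=1$ cancels the $\lambda$-component of $u_i$.

Let $\lambda=0$. For each $t\in T_i\setminus T_i^\circ$ there is $m_t$ with $(t+m_t\mathbb Z)\cap T_i=\{t\}$. Replace $h_i$ in (2) by the finite sum
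$$\sum_{t\in T_i^\circ}h_i(t)\mathbf 1_{\{t\}}+\sum_{t\in T_i\setminus T_i^\circ}h_i(t)\mathbf 1_{t+m_t\mathbb Z}.$$
The samples do not change. The second sum is periodic, so it belongs to the exponential part.

In both cases take the companion realization of the minimal annihilators, using $z-\alpha$ with $\alpha\notin\{0,\lambda\}$ for a zero sequence. It attains the stated multiplicity. Finally, statement 2 says exactly that $p_{i,\lambda}=0$ for all $i\in\Omega^*$. ∎

**Remark 1.** If $\Omega_t\equiv\Omega$, then $\Omega^*=\Omega$ and $T_i^\circ=\mathbb N_0$ for $i\in\Omega$. Hence $\nu^*(\lambda)$ is the multiplicity of $\lambda$ in $q$, which gives [5, Theorem 1].

**Recovery when the degree is known.** By Theorem 1, a finite schedule recovers nothing without a bound on the degree. We now assume, as in the finite-sample result of [5], that $r\ge1$ is known. Suppose that $q$ has simple nonzero roots, so that
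$$u_i(t)=\sum_{s\in E_i}a_{is}\lambda_s^t,\qquad a_{is}=\langle P(\lambda_s;A)b,e_i\rangle\ne0,\qquad i\in\Omega.\tag{4}$$
The sets $E_i\subset[r]$ form the *visibility pattern*. It is arbitrary, subject to $\bigcup_iE_i=[r]$. We call (4) *generic* if the numbers $\lambda_s$ and $a_{is}$, $s\in E_i$, are algebraically independent. For each pattern this holds almost everywhere.

The *capacity* of site $i$ is
$$k_i=\max(|T_i|-r,0)\in\mathbb N_0\cup\{\infty\}.$$
An *assignment* is a map $\pi:[r]\to\Omega$ with $s\in E_{\pi(s)}$ for all $s$ and $|\pi^{-1}(i)|\le k_i$ for all $i$. For $D\subset[r]$, put
$$N(D)=\{i:\ k_i>0,\ E_i\cap D\ne\emptyset\},\qquad k(D)=\sum_{i\in N(D)}k_i.$$
By Hall's theorem, an assignment exists if and only if $k(D)\ge|D|$ for all $D$.

Suppose that this holds, and call $D$ *tight* if $k(D)=|D|$. For tight $D$ and $D'$,
$$k(D\cup D')\le k(D)+k(D')-k(D\cap D')\le|D\cup D'|.$$
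So there is a largest tight set $D^*$, possibly empty. Call the sites of $N(D^*)$ *critical*, and the other sites of positive capacity *surplus*. We use three immediate facts.

- Every assignment fills the critical sites to capacity with the elements of $D^*$, and sends all other indices to surplus sites.
- A surplus site sees no index of $D^*$.
- For each surplus site $i$, some assignment has $|\pi^{-1}(i)|<k_i$, because lowering $k_i$ by one preserves Hall's condition.

**Definition 3.** A nonempty family $\mathcal T$ of sets, each with more than $n$ elements, is *$n$-resolving* if both of the following hold:

- $\gcd_{T\in\mathcal T}g(T)=1$;
- the members of $\mathcal T$ are not all translates of one non-interval set with exactly $n+1$ elements.

**Definition 4.** Fix an assignment $\pi$. An index $s$ is *ambiguous* in either of these cases:

- $s\in D^*$ and $T_{\pi(s)}$ is not an interval;
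- $s\notin D^*$ and $\mathcal T_s=\{T_i:\ i\text{ surplus},\ s\in E_i\}$ is not $r$-resolving.

Draw an arrow $s\to s'$ whenever $s\in D^*$ and $s'\in E_{\pi(s)}$.

**Theorem 2.** *Let the schedule and the visibility pattern be arbitrary, and let (4) be generic. There are finitely many candidates if and only if an assignment exists. If $\pi$ is any assignment, the following statements are equivalent for each $s\in[r]$:*

1. *$\lambda_s$ is **not** $r$-recoverable.*
2. *A directed path, possibly of length zero, leads from $s$ to an ambiguous index.*

*Consequently, $q$ is the only candidate if and only if an assignment exists and no index is ambiguous.*

*Proof.* We use Lemmas 1–3 of the Appendix, and abbreviate $v_i=v_{T_i}$.

Agreement with the samples is a system of polynomial equations over $\mathbb Q$ in $(\lambda,a)$, the coefficients of $\tilde q$, and the initial values of the competing sequences. By Noetherianity, finitely many of these equations suffice. Thus the condition that $\tilde q$ is a candidate for $(\lambda,a)$ is constructible over $\mathbb Q$.

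**Claim 1: if no assignment exists, there are infinitely many candidates.**

Choose $D$ with $k(D)<|D|$. Enlarge each $T_i$ with fewer than $r$ elements to $r$ elements. This changes no capacity and creates no candidates. Set $\mu_j=\lambda_j$ for $j\notin D$. For the sites with $E_i\cap D\ne\emptyset$, consider
$$\sum_{j=1}^r\tilde a_{ij}v_i(\mu_j)=\sum_{j\in E_i}a_{ij}v_i(\lambda_j).\tag{5}$$
The unknowns $\tilde a_{ij}$ and $\mu_j$, $j\in D$, outnumber the equations by $|D|-k(D)$. So the solution set has positive dimension at the true solution. Near that solution, $\mu$ determines $\tilde a$ by Lemma 1. Hence infinitely many $\mu$ occur. The remaining sites keep their original sequences, so each $\prod_j(z-\mu_j)$ is a candidate.

From now on an assignment exists. Let $\tilde q$ be any candidate, with roots $\mu_1,\dots,\mu_r$, which a priori may be repeated or zero. Let $\mathbb K\subset\mathbb C$ be the algebraic closure of $\mathbb Q(\mu)$.

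Let $\mathcal P_i$ be the space of polynomials that have exponents in $T_i$ and are divisible by $\tilde q$. It has dimension at least $k_i$ and a basis in $\mathbb K[z]$. Each $p\in\mathcal P_i$ annihilates the competing sequence at site $i$. Evaluating at time $0$ gives
$$\sum_{s\in E_i}a_{is}\,p(\lambda_s)=0\qquad(p\in\mathcal P_i).\tag{6}$$
Let $\rho_i$ be the rank of the functionals $p\mapsto p(\lambda_s)$, $s\in E_i$, on $\mathcal P_i$. Call $B\subset[r]$ a *basis* if $(\lambda_s)_{s\in B}$ is a transcendence basis of $\mathbb K(\lambda)$ over $\mathbb K$.

**Claim 2: there are finitely many candidates, and the roots of each are algebraically independent. Moreover, for every basis $B$, assignment $\pi$ and site $i$,**
$$\rho_i=\min(k_i,|E_i\cap B|)=|\pi^{-1}(i)\cap B|.\tag{7}$$

If $p_1,\dots,p_n\in\mathbb K[z]$ are linearly independent, then $\det(p_l(z_j))$ is a nonzero polynomial over $\mathbb K$. It does not vanish at points algebraically independent over $\mathbb K$. Therefore
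$$\rho_i\ge\min(k_i,|E_i\cap B|)\ge|\pi^{-1}(i)\cap B|,$$
and summing gives $\sum_i\rho_i\ge|B|$.

Put $M=\sum_i|E_i|$. The relations (6) impose $\sum_i\rho_i$ independent linear equations on the $M$ amplitudes, with coefficients in $\mathbb K(\lambda)$. By genericity,
$$r+M\le\operatorname{trdeg}_{\mathbb Q}\mathbb K(\lambda,a)\le\operatorname{trdeg}_{\mathbb Q}\mathbb K+|B|+M-\sum_i\rho_i\le r+M.$$
Equality holds throughout. This gives (7) and $\operatorname{trdeg}_{\mathbb Q}\mathbb K=r$. It also shows that $\mathbb K$ is algebraic over $\mathbb Q(\lambda,a)$. The candidates thus form a countable constructible set, which is finite. This proves the claim.

In particular, the $\mu_j$ are distinct and nonzero. So $\mathcal P_i$ is the annihilator of
$$V_i=\operatorname{span}\{v_i(\mu_1),\dots,v_i(\mu_r)\},$$
and linear relations among evaluations on $\mathcal P_i$ are the same as linear relations among the vectors $v_i(z)$ modulo $V_i$.

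**Claim 3: if $s\notin D^*$ is not ambiguous, then $\lambda_s$ is $r$-recoverable.**

We first show that $\rho_i=0$ at every surplus site $i$. Choose an assignment $\pi'$ with $|\pi'^{-1}(i)|<k_i$. By (7), for every basis $B$,
$$\rho_i=|E_i\cap B|<k_i,\qquad E_i\cap B\subset\pi'^{-1}(i).$$
Every $j$ with $\lambda_j\notin\mathbb K$ belongs to some basis. Hence
$$j\in E_i,\ \lambda_j\notin\mathbb K\quad\Longrightarrow\quad\pi'(j)=i.\tag{8}$$

Suppose $\rho_i\ge1$. Fix $B$ and put $H=E_i\cap B$. Modulo $V_i$, the vectors $v_i(\lambda_l)$, $l\in H$, are independent and span all the $v_i(\lambda_j)$, $j\in E_i$. All coefficients in (6) are nonzero, so some $j\in E_i\setminus H$ has $v_i(\lambda_j)\notin V_i$.

Apply Lemma 3 to $z=\lambda_j$, the family $\{T_i\}$, and the $r+\rho_i$ algebraically independent numbers $\mu_1,\dots,\mu_r,(\lambda_l)_{l\in H}$. Alternative (a) would give either $v_i(\lambda_j)\in V_i$ or a root of unity $\lambda_j/\lambda_l$ with $l\in H$. Both are impossible.

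So (b) holds. Then $k_i=\rho_i+1$, and any $r+\rho_i$ of the $r+\rho_i+1$ numbers are algebraically independent by Lemma 2. Since $H\ne\emptyset$, this gives $\lambda_j\notin\mathbb K$. By (8), $\pi'$ sends all $k_i$ elements of $H\cup\{j\}$ to $i$, a contradiction.

Thus $v_i(\lambda_s)\in V_i$ for every surplus site $i$ with $s\in E_i$. Apply Lemma 3 to $z=\lambda_s$, the numbers $\mu_1,\dots,\mu_r$, and the family $\mathcal T_s$. As this family is $r$-resolving, (b) is excluded and (a) gives $\zeta=1$. Hence $\tilde q(\lambda_s)=0$.

**Claim 4: statement 1 implies statement 2.**

Suppose that the set $R$ of indices reachable from $s$ contains no ambiguous index. By Claim 3, $\tilde q(\lambda_j)=0$ for $j\in R\setminus D^*$.

For $i\in\pi(R\cap D^*)$ we have $E_i\subset R$, and $T_i$ is an interval, starting at some $t_i$. Taking $p=z^{t_i+l}\tilde q$ in (6) gives
$$\sum_{j\in E_i\cap D^*}a_{ij}\lambda_j^{t_i+l}\,\tilde q(\lambda_j)=0,\qquad 0\le l<k_i.$$
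These are linear equations in the numbers $\tilde q(\lambda_j)$, $j\in R\cap D^*$. Specialize $a_{ij}$ to $1$ if $\pi(j)=i$ and to $0$ otherwise. The matrix becomes block diagonal, with scaled Vandermonde blocks of full column rank. It therefore has full column rank at generic parameters. So $\tilde q(\lambda_j)=0$ for all $j\in R$, including $j=s$.

**Claim 5: if $s$ is ambiguous, then $\lambda_s$ is not $r$-recoverable.**

Let $(\lambda,a)$ vary, keeping $r$ and the sets $E_i$ fixed and allowing amplitudes to vanish. The set of parameters that have a candidate with $\tilde q(\lambda_s)\ne0$ is constructible over $\mathbb Q$. If it contains a nonempty Euclidean open set, it contains every generic point. We construct such an open set around a special point $(\lambda^0,a^0)$.

If $s\in D^*$, put $i_0=\pi(s)$, $G=\pi^{-1}(i_0)$ and $\mathcal T=\{T_{i_0}\}$. Otherwise put $G=\{s\}$ and $\mathcal T=\mathcal T_s$. Let $g=\gcd_{T\in\mathcal T}g(T)$. Choose $\lambda^0,\mu^0\in\mathbb C^r$ as follows.

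- **(A)** If $g>1$, take $\lambda^0$ with algebraically independent coordinates, and $\zeta\ne1$ with $\zeta^g=1$. Put $\mu^0_s=\zeta\lambda^0_s$, and $\mu^0_j=\lambda^0_j$ for $j\ne s$.
- **(B)** If $g=1$, ambiguity implies that the members of $\mathcal T$ are translates of a set $T$ that has $r+|G|$ elements and is not an arithmetic progression. Take a general zero of $F_T$, as defined in Lemma 2. Name its coordinates $\lambda^0_1,\dots,\lambda^0_r$ and $\mu^0_j$, $j\in G$. Put $\mu_j^0=\lambda_j^0$ for $j\notin G$.

In both cases, each of $\lambda^0$ and $\mu^0$ has algebraically independent coordinates, and $\lambda_s^0$ is not a coordinate of $\mu^0$.

We seek a candidate $\prod_j(z-\mu_j)$ with $\mu$ near $\mu^0$. The $\mu_j$ with $j\in D^*$ are unknowns. For $j\notin D^*\cup\{s\}$, set $\mu_j=\lambda_j$. If $s\notin D^*$, set $\mu_s=\zeta\lambda_s$ in case (A), and define $\mu_s$ by
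$$F_T(\lambda_s,\mu_1,\dots,\mu_r)=0$$
in case (B). By Lemma 2, this defines a holomorphic function near the base point.

Near that point, (5) is solvable for $\tilde a_{i1},\dots,\tilde a_{ir}$ at every noncritical site. If $k_i=0$, the vectors $v_i(\mu_j)$ span $\mathbb C^{T_i}$ by Lemma 1. If $i$ is surplus, then $E_i\cap D^*=\emptyset$, and our choices put each $v_i(\lambda_j)$, $j\in E_i$, in their span. For $j=s$ in case (B), this uses (3) and Lemma 1.

At the critical sites, (5) consists of $r|N(D^*)|+|D^*|$ equations in equally many unknowns. We specify a base solution. At every critical site other than $i_0$ (at all of them if $s\notin D^*$), put
$$a^0_{ij}=\tilde a^0_{ij}=\begin{cases}1,&\pi(j)=i,\\0,&\text{otherwise.}\end{cases}$$
At $i_0$, take an identity
$$\sum_{j=1}^r\tilde a^0_{i_0j}v_{i_0}(\mu^0_j)=\sum_{j\in G}a^0_{i_0j}v_{i_0}(\lambda^0_j),\qquad \tilde a^0_{i_0j}\ne0\ \ (j\in G).$$
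In case (A), it exists because corresponding vectors are proportional. In case (B), the $r+|G|$ vectors are dependent by (3), while any $r+|G|-1$ of them are independent by Lemmas 1 and 2. Their relation therefore has no zero coefficient. The amplitudes $a^0$ at noncritical sites are arbitrary.

A vector in the kernel of the Jacobian with respect to the unknowns satisfies
$$\sum_j\dot{\tilde a}_{ij}\,v_i(\mu_j^0)+\sum_j\tilde a^0_{ij}\,\dot\mu_j\,v_i'(\mu^0_j)=0\qquad(i\text{ critical}).$$
For $i\ne i_0$, the second sum runs only over $\pi^{-1}(i)$. Lemma 1 gives $\dot{\tilde a}_{ij}=0$ for all $j$, and $\dot\mu_j=0$ for $j\in\pi^{-1}(i)$. If $s\notin D^*$, this accounts for all unknowns. If $s\in D^*$, we now have $\dot\mu_j=0$ for every $j\notin G$, and the same argument applies at $i_0$.

The Jacobian is thus invertible. By the implicit function theorem, (5) has a solution near the base solution for all $(\lambda,a)$ near $(\lambda^0,a^0)$. There $\lambda_s$ is still not a coordinate of $\mu$. This proves the claim.

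**Claim 6: statement 2 implies statement 1.**

By Claim 5 and induction along the path, it suffices to treat an arrow $s\to s'$ where $s$ is not ambiguous and some candidate has $\tilde q(\lambda_{s'})\ne0$.

Put $i=\pi(s)$, so that $T_i$ is an interval. In the basis $z^{t_i+l}\tilde q$, $0\le l<k_i$, of $\mathcal P_i$, evaluation at $\lambda_j$ is the vector
$$\tilde q(\lambda_j)\lambda_j^{t_i}\,(1,\lambda_j,\dots,\lambda_j^{k_i-1}).$$
Consider the nonzero vectors among these, for $j\in E_i$. There is at least one, and they are dependent by (6). Any set of at most $k_i$ of them is independent, so $\rho_i=k_i$. By (7), $\pi^{-1}(i)\subset B$. Hence $\lambda_s\notin\mathbb K$, and $\tilde q(\lambda_s)\ne0$.

The last assertion of the theorem follows because a candidate that vanishes at all the $\lambda_s$ equals $q$. ∎

We next specialize to unstructured systems, with competitors of the same dimension.

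**Corollary 1.** *Fix any schedule, and put*
$$\mathcal T=\{T_i:|T_i|>d\},\qquad k=\sum_i\max(|T_i|-d,0).$$
*For almost every $(A,b)$, the samples determine the spectrum among all complex $d\times d$ linear systems if and only if one of the following holds:*

1. *$k=d$ and every member of $\mathcal T$ is an interval.*
2. *$k>d$ and $\mathcal T$ is $d$-resolving.*

*Proof.* Take $(A,b)$ with algebraically independent entries. Then $A=a\operatorname{diag}(\lambda)a^{-1}$ and $b=a\mathbf 1$, where $a=(a_{is})$. So the $d^2+d$ numbers $(\lambda,a)$ are algebraically independent. Thus $r=d$, every $E_i$ equals $[d]$, and $k(D)=k$ for $D\ne\emptyset$.

An assignment exists exactly when $k\ge d$. We have $D^*=[d]$ if $k=d$, and $D^*=\emptyset$ if $k>d$. By Theorem 2, the stated conditions say that $q$ is the only candidate. They are sufficient because the characteristic polynomial of a $d\times d$ competitor is a candidate.

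For necessity, enlarge each $T_i$, $i\in[d]$, with fewer than $d$ elements to $d$ elements. This does not affect the conditions. It suffices to find a solution $(\mu,\tilde a)$ of (5) at all sites, with a wrong spectrum and with $\tilde a$ invertible. Then $\tilde A=\tilde a\operatorname{diag}(\mu)\tilde a^{-1}$ and $\tilde b=\tilde a\mathbf 1$ form a competitor.

If $k<d$, Claim 1 gives such a solution with $\tilde a$ near $a$. If $k\ge d$, take any candidate other than $q$. Its roots are simple by Claim 2. Since there are finitely many candidates, $\lambda$ is algebraic over the field generated by the samples, and so is $a$ by Lemma 1. That field lies in $\mathbb Q(\mu,\tilde a)$. Hence the $d^2+d$ numbers $(\mu,\tilde a)$ are algebraically independent, and $\det\tilde a\ne0$. ∎

#### 2.1.2 Case $c\ne0$

Competitors are now affine systems. The reduction in [5] uses the identity
$$x_{t+1}-x_t=A^tw,\qquad w=(A-I)b+c.$$
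Under a general schedule these differences are not observed, so a separate argument is needed.

Let $q=q^A_{S_\Omega,w}$ have degree $r$. A candidate is now a monic $\tilde q$ of degree $r$ such that the samples extend to sequences annihilated by $(z-1)\tilde q$. We call the system generic if
$$x_t(i)=a_{i0}+\sum_{s\in E_i}a_{is}\lambda_s^t\qquad(i\in\Omega),$$
where the $\lambda_s$, the $a_{is}$ and the nonzero $a_{i0}$ are algebraically independent.

**Theorem 3.** *For the affine system (1):*

1. *The conclusions of Theorem 1 for $\lambda\ne0$ hold with $w$ in place of $b$.*
2. *For generic systems, Theorem 2 holds with capacities $\max(|T_i|-r-1,0)$ and with $(r+1)$-resolving families.*
3. *For almost every $(A,b,c)$, Corollary 1 holds with $\mathcal T=\{T_i:|T_i|>d+1\}$, with $k=\sum_i\max(|T_i|-d-1,0)$, and with $(d+1)$-resolving families.*

*Proof.* (1) Coordinates of affine trajectories are linear recurrence sequences. As before, the samples determine their exponential parts at the sites of $\Omega^*$, and hence those of their first differences. This gives the lower bound.

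For the upper bound, remove the $\lambda$-component at the other sites as in Theorem 1. If $f_i$ annihilates the first difference of $\tilde u_i$, then $f_i(\sigma)\tilde u_i$ is constant. So the companion matrices of the $f_i$, with a constant forcing term, realize these sequences.

(2) Choose $\lambda_0$ transcendental over all the parameters, and multiply every sequence by $\lambda_0^t$. Add a site with $T_0=\mathbb N_0$ that sees only the mode $\lambda_0^t$, with a new independent amplitude. This is a generic instance of (4) with the $r+1$ roots $\lambda_0,\lambda_0\lambda_1,\dots,\lambda_0\lambda_r$.

Its candidates all vanish at $\lambda_0$. After rescaling, they are exactly the polynomials $(z-1)\tilde q$ with $\tilde q$ an affine candidate. The new index can be assigned to the new site. It lies in no tight set, is not ambiguous, and has no outgoing arrow. Theorem 2 now gives the assertion.

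(3) Repeat the proof of Corollary 1 using part 2, enlarging small sets $T_i$ to $d+1$ elements. The parameters now include the fixed point $(a_{i0})_i=(I-A)^{-1}c$, so there are $d^2+2d$ of them. The competitor has forcing term $\tilde c=(I-\tilde A)(\tilde a_{i0})_i$. ∎

### 2.2 Extension to continuous-time affine dynamical systems

Suppose that $\dot x=Ax+c$ is observed according to a schedule of integer times. The samples come from (1) with matrix $e^A$ and forcing term $\int_0^1e^{sA}c\,ds$. Theorem 3 therefore applies, under its hypotheses, to the eigenvalues $e^\lambda$ of $e^A$. Part 1 does not require $A$ to be diagonalizable.

The negative conclusions also hold among continuous-time competitors. The competing matrices constructed above are invertible in this setting, and every invertible complex affine map is the time-one map of an affine flow. To see this, take a logarithm of its augmented matrix with $\log1=0$.

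## 3 Algorithm and examples

For a finite schedule, the criterion of Theorem 2 can be checked in polynomial time, without the sample values.

**Algorithm 1.** Deciding generic $r$-recoverability.

**Input:** $r$, the sets $E_i$ and the sets $T_i$.

**Step 1. Find an assignment.** Use bipartite matching. If there is none, report that there are infinitely many candidates and stop.

**Step 2. Classify the sites.** A site of positive capacity is surplus exactly when an assignment still exists after its capacity is lowered by one. The indices seen by no surplus site form $D^*$.

**Step 3. Propagate ambiguity.** Mark the ambiguous indices, and then all indices with a directed path to one of them.

**Output:** The unmarked indices.

**Example 1. One moving sensor.** Let $\Omega_t=\{1+\lfloor d\,(t\theta\bmod1)\rfloor\}$ with $\theta$ irrational. Irrational rotations have dense orbits, so $\Omega^*=[d]$. By Theorem 1, this sensor recovers every nonzero eigenvalue that full observation recovers, for every $A$ and $b$. A sensor that cycles periodically through $d\ge2$ sites has $\Omega^*=\emptyset$.

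**Example 2. Synchronized sensors.** Let $r=2$, and let at least three sites see both modes at the times $T=\{0,1,3\}$, with generic parameters. All sites are surplus and $g(T)=1$. Still, neither eigenvalue is $2$-recoverable, however many sites are used. Indeed $F_T=z_1+z_2+z_3$, so either eigenvalue can be replaced by $-\lambda_1-\lambda_2$. If one site uses $\{0,2,3\}$ instead, both eigenvalues become $2$-recoverable.

**Example 3. Propagation of ambiguity.** Let $r=2$, $E_1=\{1\}$ and $E_2=\{1,2\}$, with generic parameters. For $T_1=\{0,1,2\}$ and $T_2=\{0,1,3\}$, only $\lambda_1$ is $2$-recoverable. If the two sets of times are exchanged, index $1$ is ambiguous and $2\to1$. Then neither eigenvalue is $2$-recoverable.

**Example 4. No assignment.** Let $r=2$, $E_1=\{1\}$, $E_2=\{2\}$ and $T_2=\{0\}$. For $T_1=\{0,1,2,6,13\}$, the first three samples force $\tilde q(\lambda_1)=0$.

Now take $T_1=\{0,1,4,6,13\}$. Berstel's sequence (see [4]) is defined by
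$$y_{t+3}=2y_{t+2}-4y_{t+1}+4y_t,\qquad y_0=y_1=0,\quad y_2=1,$$
and vanishes on this set. Write $y_t=\sum_{j=1}^3\beta_j\theta_j^t$, with distinct $\theta_j$ and nonzero $\beta_j$. On $T_1$, the sequence $\lambda_1^t$ is then a combination of the powers of $\lambda_1\theta_2/\theta_1$ and $\lambda_1\theta_3/\theta_1$. So $\lambda_1$ is not $2$-recoverable.

The two choices of $T_1$ have the same size and the same $g$, and neither is an interval. The quantities in Definition 4 therefore cannot decide individual eigenvalues when no assignment exists.

## 4 Conclusion and future work

We extended the characterization of recoverable eigenvalues in [5] to arbitrary schedules. Without a dimension bound, the answer holds for every linear system and is governed by residue classes. With the degree known and generic simple modes, a matching decides whether finitely many spectra remain. When it exists, a reachability condition decides each eigenvalue.

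Several questions remain. For known degree, we have not treated visible Jordan blocks, nongeneric parameters, or individual eigenvalues when no assignment exists. Algorithm 1 decides recoverability but does not compute the eigenvalues. Efficient reconstruction from irregular samples, and its stability under noise, are not addressed here.

## 5 Appendix

**Lemma 1.** *Let $z_1,\dots,z_n$ be algebraically independent. The vectors $v_T(z_j)$ have rank $\min(n,|T|)$. If $G\subset[n]$ and $|T|=n+|G|$, these vectors together with $v_T'(z_j)$, $j\in G$, form a basis of $\mathbb C^T$.*

*Proof.* By Descartes' rule of signs, a nonzero real polynomial with at most $l$ terms has at most $l-1$ positive zeros, counted with multiplicity. So the relevant determinants are nonzero at distinct positive points. They are therefore nonzero polynomials over $\mathbb Q$, and do not vanish at $(z_1,\dots,z_n)$. ∎

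**Lemma 2.** *Suppose that $T$ has $n$ elements and is not an arithmetic progression. Call a zero $z\in\mathbb C^n$ of $F_T$ **general** if some $n-1$ of its coordinates are algebraically independent.*

1. *General zeros exist. At a general zero, any $n-1$ coordinates are algebraically independent, no ratio of two different coordinates is a root of unity, and no first partial derivative of $F_T$ vanishes.*
2. *If $|T'|=n$ and $F_{T'}$ vanishes at a general zero of $F_T$, then $T'$ is a translate of $T$.*

*Proof.* Here $n\ge3$. The polynomial $F_T$ is symmetric and nonconstant, so it involves every variable. Choosing $n-1$ independent coordinates and solving for the last gives a general zero.

The polynomials over $\overline{\mathbb Q}$ that vanish at a general zero form a prime ideal of height one. By Theorem B, this ideal is generated by $F_T$. It therefore contains no nonzero polynomial that omits a variable, and no first partial derivative of $F_T$. This proves part 1.

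In part 2, $F_{T'}$ is nonconstant, hence irreducible, hence proportional to $F_T$. It remains to recover $T$ up to translation from $F_T=s_\alpha(z^g)$. Order $\alpha$ decreasingly. Since $\alpha\neq0$ and $\alpha_n=0$, we have $\alpha_l>\alpha_{l+1}$ for some $l$. Then both $z^\alpha$ and $z^\alpha z_{l+1}/z_l$ occur in $s_\alpha$. So $g$ is the greatest common divisor of all exponents in $F_T$. The lexicographically leading monomial then gives $\alpha$, and hence the differences $t_l-t_1$. ∎

For a single set $T$ with at least $n+2$ elements, the next lemma is the classical trisecant lemma for a monomial curve.

**Lemma 3.** *Let $z_1,\dots,z_n$ be algebraically independent, with $n\ge1$, and let $z\ne0$. Let $\mathcal T$ be a nonempty family of subsets of $\mathbb N_0$, each with more than $n$ elements. Suppose that*
$$v_T(z)\in\operatorname{span}\{v_T(z_1),\dots,v_T(z_n)\}\qquad\text{for all }T\in\mathcal T.$$
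*Then one of the following holds:*

*(a) $z=\zeta z_j$ for some $j$, where $\zeta^{g(T)}=1$ for all $T\in\mathcal T$.*

*(b) All members of $\mathcal T$ are translates of one set $T$ that has $n+1$ elements and is not an arithmetic progression, and $(z_1,\dots,z_n,z)$ is a general zero of $F_T$.*

*Proof.* Let $T'$ range over the $(n+1)$-element subsets of members of $\mathcal T$. By (3), each $T'$ satisfies one of two conditions: either $z^{g(T')}=z_j^{g(T')}$ for some $j$, or $F_{T'}(z_1,\dots,z_n,z)=0$. By Lemma 2, the second condition for one $T'$ excludes the first for every $T'$.

Suppose that the first condition always holds. Algebraic independence forces the same $j$ each time. Any two elements of a set $T\in\mathcal T$ lie in a common $T'$, so $\zeta=z/z_j$ satisfies $\zeta^{g(T)}=1$. This is (a).

Suppose that the second condition always holds. By Lemma 2, all the $T'$ are translates of one another. A set with more than $n+1$ elements has $(n+1)$-element subsets of different diameters. So every member of $\mathcal T$ has exactly $n+1$ elements, and (b) holds. ∎

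## References

[1] A. Aldroubi and I. Krishtal, *Krylov subspace methods in dynamical sampling*, arXiv:1412.1538.

[2] E. Angelini, F. Galuppi, M. Mella and G. Ottaviani, *On the number of Waring decompositions for a generic polynomial vector*, J. Pure Appl. Algebra 222 (2018).

[3] E. Ballico, A. Bernardi, M. V. Catalisano and L. Chiantini, *Grassmann secants, identifiability, and linear systems of tensors*, Linear Algebra Appl. 438 (2013).

[4] F. Beukers, *The zero-multiplicity of ternary recurrences*, Compositio Math. 77 (1991).

[5] J. Cheng and S. Tang, *Estimate the spectrum of affine dynamical systems from partial observations of a single trajectory data*, arXiv:2105.02945.

[6] L. Chiantini and C. Ciliberto, *On the concept of $k$-secant order of a variety*, J. London Math. Soc. 73 (2006).

[7] C. Ciliberto and F. Russo, *Varieties with minimal secant degree and linear systems of maximal dimension on surfaces*, Adv. Math. 200 (2006).

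[8] R. Dvornicich and U. Zannier, *Newton functions generating symmetric fields and irreducibility of Schur polynomials*, Adv. Math. 222 (2009).

[9] L. Gong, *Identification and recovery of linear dynamics from partial trajectories*, arXiv:2610.04455.

[10] R. M. Jungers, W. P. M. H. Heemels and A. Kundu, *Observability and controllability analysis of linear systems subject to data losses*, arXiv:1609.05840.

[11] C. Kümmerle, M. Maggioni and S. Tang, *Learning transition operators from sparse space-time samples*, arXiv:2212.00746.

[12] C. Lech, *A note on recurring series*, Ark. Mat. 2 (1953).

[13] V. Oussa, *What time reveals. Open problems in dynamical sampling posed by Akram Aldroubi*, arXiv:2612.42389.

[14] C. S. Rajan, *On the irreducibility of irreducible characters of simple Lie algebras*, Trans. Amer. Math. Soc. 366 (2014).

[15] M. Wax and I. Ziskind, *On unique localization of multiple sources by passive sensor arrays*, IEEE Trans. Acoust. Speech Signal Process. 37 (1989).

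[16] A. L. Dulmage and N. S. Mendelsohn, *Coverings of bipartite graphs*, Canad. J. Math. 10 (1958).
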